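\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{asm}{Assumption}

\begin{document}

\title[On the Gradient Flow Limit of MFVI]{On the Gradient Flow Limit of Mean-Field Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field variational inference (MFVI) can be carried out by updating the marginals in turn, each by an implicit Euler step in the Wasserstein metric. The main theorem of Ghosh, Lu, Nowicki and Zhang states that this algorithm converges to a gradient flow as the step size vanishes, whenever the negative log-likelihood $V$ is strongly convex. We give a short, elementary proof based on one estimate: in convex order, the iterates are dominated by a contraction of the initial condition plus a Gaussian. The proof needs no smoothness and covers every initial condition of finite energy. It uses the growth bound $\log V=o(|\theta|^2)$, which is absent from the original statement. Some such bound is necessary: we show that the statement as printed is false, already for a potential with $\log V=O(|\theta|^2\log|\theta|)$.
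\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A Bayesian model with data $\pmb{x}$ and latent variable $\theta\in\R^d$ has the posterior density $e^{-V}/Z$, where $V(\theta)=-\log\mathsf{P}(\pmb{x},\theta)$. The constant $Z$ is rarely computable. Variational inference avoids it by minimizing
\[
J(\nu)=\int V\,d\nu+\int\nu\log\nu ,
\]
the Kullback--Leibler divergence to the posterior minus $\log Z$, over a tractable family. In \textit{mean-field variational inference (MFVI)} this family consists of the product measures.

Ghosh, Lu, Nowicki and Zhang~\cite{GLNZ} study the algorithm that cycles through the marginals and moves each by one implicit Euler step of size $h$ in the Wasserstein distance $W_2$. Their main result, \cite[Theorem~1]{GLNZ}, states that if $V:\R^d\to\R$ is $\lambda$-convex for some $\lambda>0$, that is, if $V-\frac\lambda2|\theta|^2$ is convex, then the iterates converge weakly to a gradient flow as $h\downarrow0$. (We refer throughout to the arXiv version.)

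The difficulty lies in identifying the limit. The $d$ marginals are updated against $d$ different product measures, and $\int V\,d\nu$ is in general only lower semicontinuous in $\nu$. In~\cite{GLNZ} this step is left to a calculation that is not given. It turns out that both the step and the theorem can fail when $V$ grows very fast. We therefore prove the theorem under the following restriction.

\begin{asm}
\label{asm:growth}
For every $\delta>0$ there is $C_\delta$ such that $V(\theta)\le C_\delta e^{\delta|\theta|^2}$ on $\R^d$.
\end{asm}

This allows all potentials of polynomial or exponential growth, smooth or not. It is weaker than the condition $|\nabla V|\le C(1+V)$ in the theorem of Jordan, Kinderlehrer and Otto~\cite{JKO}, on which~\cite{GLNZ} is modeled.

\textbf{Contributions:}
\begin{itemize}
\item Theorem~\ref{thm:main} gives the full conclusion of \cite[Theorem~1]{GLNZ} under Assumption~\ref{asm:growth}. The convergence is in fact in $W_2$ and locally uniform in time.
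\item The proof rests on one a priori estimate, Lemma~\ref{lem:order}. It confines the iterates to a compact set on which $\int V\,d\nu$ is continuous, so we can pass to the limit directly in the inequality that expresses minimality. We use no subdifferential calculus, generalized geodesics or chain rule for $J$. Nor do we use any existence or uniqueness theorem for gradient flows, PDEs or SDEs.
\item Theorem~\ref{thm:counter} shows that Assumption~\ref{asm:growth} cannot be dropped, and that it is sharp up to a logarithmic factor in the exponent. The proof of Theorem~\ref{thm:main} does not depend on it.
\end{itemize}

\textbf{Prior Work:} We know of no earlier complete proof of the limit $h\downarrow0$ for this algorithm. Two results come closest. Lacker~\cite[Theorem~2.2]{Lacker} treats the scheme that moves all marginals in one joint minimization. He assumes that $\nabla V$ is Lipschitz, needs no convexity, and identifies the limit with a McKean--Vlasov diffusion. Mielke, Rossi and Stephan~\cite{MRS} treat abstract alternating schemes with two blocks by the energy-dissipation principle. They take as hypotheses a chain rule and the closedness and product structure of the subdifferential, which here would be the heart of the matter. Convergence as the number of iterations grows is studied in~\cite{YCY} for the present algorithm, and in~\cite{AL} for exact coordinate minimization.

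Several of our ingredients are borrowed. The displacement convexity of MFVI is exploited in~\cite{LMY,Lacker,AL}, and the flat geometry of product measures in~\cite{JCP}. Lacker, Mukherjee and Yeung~\cite{LMY} show that coordinatewise minimizers of $J$ are minimizers, under a Gaussian growth bound similar to ours. That coordinatewise optimality conditions can be added up where the coupling term is differentiable is a standard idea in coordinate descent~\cite{Tseng}. Uniqueness through an evolution variational inequality is also standard~\cite{AGS}. Lemma~\ref{lem:order} is a dynamic analogue of Harg\'e's inequality~\cite{Harge}, and its proof is in the spirit of Talenti's comparison of rearrangements~\cite{Talenti}.

\textbf{Organization:} Sec.~\ref{sec:quantile} recalls three classical facts on measures on the line, and Sec.~\ref{sec:formulation} defines the algorithm. Sec.~\ref{sec:gf} proves the convergence to the gradient flow, and Sec.~\ref{sec:counter} presents the counterexample. The deferred proofs are in Appendix~\ref{sec:proofs}.

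\section{Representation of Product Measures}
\label{sec:quantile}

Let $K\subset L^2(0,1)$ be the closed convex cone of nondecreasing functions, taken right-continuous. We identify a measure $\mu\in\calp_2(\R)$ with its quantile function $X\in K$, and write $X^{-1}$ for its distribution function. Put $S(X)=\int\rho\log\rho$ if $\mu$ has a density $\rho$, and $S(X)=\infty$ otherwise. For $X\in L^2(0,1)$, let $\ex X=\int_0^1X$ and
\[
L_X(u)=\int_u^1(X-\ex X).
\]
The function $L_X$ depends linearly on $X$, is continuous on $[0,1]$, and vanishes at both ends. For $X\in K$ it is concave and nonnegative, with $L_X''=-dX$. We use the following facts.
\begin{itemize}
\item The identification is an isometry of $(\calp_2(\R),W_2)$ onto $K$. If the law of $X$ has no atoms, then $X^{-1}\circ X=\id$, and the optimal map to the law of $Y$ is $Y\circ X^{-1}$ \cite[Sec.~2.2]{Villani}.
\item The functional $S:K\to(-\infty,\infty]$ is convex and lower semicontinuous; see \cite{McCann} and \cite[Sec.~9.3]{AGS}.
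\item If $X,Y\in K$ have equal means and $L_X\le L_Y$, then $\ex g(X)\le\ex g(Y)$ for every convex $g:\R\to\R$ \cite[Theorem~3.A.5]{SS}.
\end{itemize}

The mean-field family $\calq=\prod_{i=1}^d\calp_2(\R)$ thus becomes the cone $K^d$ in the Hilbert space $L^2(0,1)^d$. We also regard $X\in K^d$ as the random vector $(X_1(u_1),\dots,X_d(u_d))$ on $(0,1)^d$. Its law is the corresponding product measure, and $\|X\|^2=\ex|X|^2$.

\begin{definition}[{\bf Centered convex order}]
For $X,Y\in K^d$, write $X\preceq Y$ if $L_{X_i}\le L_{Y_i}$ for every $i$.
\end{definition}

Applying the third fact to one coordinate at a time, with Fubini's theorem, gives
\begin{equation}
\label{eq:cx}
X\preceq Y\quad\Longrightarrow\quad\ex g(X)\le\ex g(Y-\ex Y+\ex X)\quad\text{for all convex }g:\R^d\to\R .
\end{equation}

\section{MFVI Formulation}
\label{sec:formulation}

From now on $V:\R^d\to\R$ is $\lambda$-convex with $\lambda>0$. After adding a constant, $V\ge0$. For $\nu\in\calq$ with quantile vector $X$, write
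\[
\Psi(X)=\ex V(X),\qquad J(X)=\Psi(X)+\sum_{i=1}^dS(X_i),\qquad J_i(X_i;X_{-i})=\Psi(X)+S(X_i).
\]
We use the same symbols with measures as arguments. These functionals are convex and lower semicontinuous on $K^d$ (for $\Psi$, by Fatou's lemma), and $J\ge-\log Z$.

Fix $\nu^0\in\calq$ with $J(\nu^0)<\infty$, as in \cite[Appendix~C]{GLNZ}, and a step size $h>0$. For $k\ge1$ and $i=1,\dots,d$ in turn, the algorithm sets
\begin{equation}
\label{eq:scheme}
\nu_i^k=\arg\min_{\mu\in\calp_2(\R)}\Big\{\frac12W_2(\mu,\nu_i^{k-1})^2+hJ_i(\mu;\nu^{k,i}_{-i})\Big\},
\end{equation}
where $\nu^{k,i}=(\nu_1^k,\dots,\nu_i^k,\nu_{i+1}^{k-1},\dots,\nu_d^{k-1})$. Its interpolation is $\nu_h(t)=\nu^k$ for $t\in[kh,(k+1)h)$. Let $X^k$ and $X^{k,i}$ be the quantile vectors of $\nu^k$ and $\nu^{k,i}$.

Each step minimizes a proper, lower semicontinuous, strongly convex function on $K$, so it has a unique solution. Comparing the solution with nearby points of the segment towards any $W\in K$ gives
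\begin{equation}
\label{eq:vi}
\frac1h\langle X_i^k-X_i^{k-1},X_i^k-W\rangle\le J_i(W;X^{k,i}_{-i})-J_i(X_i^k;X^{k,i}_{-i}).
\end{equation}
For $W=X_i^{k-1}$, the right side is the decrease of $J$ in this step. Summing over the steps, we get
\begin{equation}
\label{eq:energy}
J(X^{k,i})\le J(X^0),\qquad\frac1h\sum_{k\ge1}\|X^k-X^{k-1}\|^2\le C_0:=J(X^0)-\inf J .
\end{equation}

\section{MFVI: Gradient Flow Limit}
\label{sec:gf}

We first confine the iterates to a compact set that does not depend on $h$. Let $\Gamma\in K^d$ be the quantile vector of the Gaussian measure $N(0,\lambda^{-1}I)$. The next lemma needs no growth assumption. Its short proof is in Sec.~\ref{sec:order_proof}.

\begin{lemma}
\label{lem:order}
For all $h>0$ and $k\ge0$, we have $X^k\preceq(1+\lambda h)^{-k}X^0+\Gamma$.
\end{lemma}

At positive times the factor in front of $X^0$ is less than one. This leaves enough room to make $\Psi$ continuous.

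\begin{lemma}
\label{lem:compact}
For $B\in K^d$ and $R>0$, the convex set
\[
\calk(B,R)=\{X\in K^d:\ X\preceq B,\ \|X\|\le R\}
\]
is compact. If Assumption~\ref{asm:growth} holds and $B=\alpha Y+\Gamma$ with $0<\alpha<1$, $Y\in K^d$ and $\Psi(Y)<\infty$, then $\Psi$ is finite and continuous on $\calk(B,R)$.
\end{lemma}

\begin{proof}
For a convex $g\ge0$, let $\bar g$ be the maximum of $g(B+m)$ over $m\in\R^d$ with $|m|\le R+\|B\|$. By \eqref{eq:cx}, $\ex(g(X)-M)_+\le\ex(\bar g-M)_+$ for all $M$ and all $X\in\calk(B,R)$. Hence the variables $g(X)$ are uniformly integrable whenever $\ex\bar g<\infty$.

This holds for $g=|\cdot|^2$. By Helly's theorem, each sequence in the closed set $\calk(B,R)$ has a subsequence that converges a.e., and by Vitali's theorem this subsequence converges in $L^2$.

Under the further hypotheses it also holds for $g=V$, because for bounded $m$
\[
V(B+m)\le\alpha V(Y)+(1-\alpha)V\Big(\frac{\Gamma+m}{1-\alpha}\Big)\le V(Y)+Ce^{\lambda|\Gamma|^2/4}.
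\]
Vitali's theorem now gives the continuity of $\Psi$.
\end{proof}

\subsection{Gradient Flows on Product Wasserstein Space}

We use the notion of gradient flow in \cite[Definition~4]{GLNZ}. On the line, the tangent space at $\mu$ is all of $L^2(\mu)$, since every function in $C_c^\infty(\R)$ has a bounded primitive. The definition therefore reads as follows.

\begin{definition}[{\bf Gradient flow}]
\label{def:gf}
A continuous curve $(\nu(t))_{t>0}$ in $\calq$ is a gradient flow of $(J_1,\dots,J_d)$ if each $\nu_i$ has a velocity field $v_i$ with these properties. The norm $\|v_i(t)\|_{L^2(\nu_i(t))}$ is locally square integrable, and $\partial_t\nu_i+(v_i\nu_i)'=0$ in distributions. For a.e.\ $t$, the value $J_i(\nu_i;\nu_{-i})$ is finite and $-v_i$ is a subgradient:
\begin{equation}
\label{eq:subdiff}
J_i(\mu;\nu_{-i})-J_i(\nu_i;\nu_{-i})\ge-\int v_i\,(T_\mu-\id)\,d\nu_i-o(W_2(\mu,\nu_i))\quad\text{as }\mu\to\nu_i,
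\end{equation}
where $T_\mu$ is the optimal map from $\nu_i$ to $\mu$.
\end{definition}

A single inequality yields both this property and uniqueness.

\begin{proposition}
\label{pro:evi}
Let $X:[0,\infty)\to K^d$ be locally absolutely continuous, with $\dot X$ square integrable and $J(X(t))<\infty$. Suppose that, for a.e.\ $t$,
\begin{equation}
\label{eq:evi}
\langle\dot X,X-Y\rangle+\frac\lambda2\|X-Y\|^2\le J(Y)-J(X)\qquad\text{for all }Y\in K^d.
\end{equation}
Then the laws of $X(t)$ form a gradient flow. Any two such curves satisfy $\|X(t)-\tilde X(t)\|\le e^{-\lambda t}\|X(0)-\tilde X(0)\|$.
\end{proposition}

\begin{proof}
The law of $X_i(t)$ has a density, so $v_i=\dot X_i\circ X_i^{-1}$ satisfies $v_i(X_i)=\dot X_i$. The continuity equation is the identity $\frac d{dt}\ex\varphi(X_i)=\ex[\varphi'(X_i)\dot X_i]$ for $\varphi\in C_c^\infty(\R)$. Taking $Y_j=X_j(t)$ for $j\ne i$ in \eqref{eq:evi} gives \eqref{eq:subdiff}. Finally, test the inequality for $X$ with $\tilde X(t)$, test the one for $\tilde X$ with $X(t)$, and add. The result is $\frac d{dt}\|X-\tilde X\|^2\le-2\lambda\|X-\tilde X\|^2$.
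\end{proof}

\subsection{Convergence to the Gradient Flow}

\begin{theorem}
\label{thm:main}
Let $V:\R^d\to\R$ be $\lambda$-convex for some $\lambda>0$ and satisfy Assumption~\ref{asm:growth}. Let $\nu^0\in\calq$ have $J(\nu^0)<\infty$. Then there is a gradient flow $\nu(t)$ of $(J_1,\dots,J_d)$ such that the interpolations of \eqref{eq:scheme} satisfy
\[
\lim_{h\downarrow0}\ \sup_{0\le t\le T}W_2(\nu_{h,i}(t),\nu_i(t))=0\qquad\text{for all }T<\infty\text{ and }i=1,\dots,d.
\]
Its quantile vector is the unique solution of \eqref{eq:evi} that starts at $X^0$.
\end{theorem}

\begin{proof}
\emph{Step 1: compactness.} Let $X_h$ be the piecewise affine curve with $X_h(kh)=X^k$. By \eqref{eq:energy}, $\int_0^\infty\|\dot X_h\|^2\le C_0$, so these curves are equicontinuous. By Lemma~\ref{lem:order}, they map $[0,T]$ into a fixed set $\calk(X^0+\Gamma,R)$, which is compact. By the Arzel\`a--Ascoli theorem, every sequence $h\downarrow0$ has a subsequence along which $X_h\to X$ locally uniformly, and $\dot X_h\rightharpoonup\dot X$ weakly in $L^2$ of time.

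Fix $i$, and put $\bar X(r)=X^{k,i}$ for $r\in((k-1)h,kh]$. Both $\bar X$ and the quantile vector of $\nu_h$ stay within $\sqrt{C_0h}$ of $X_h$, so they too converge to $X$ locally uniformly. Lower semicontinuity gives $J(X(r))\le J(X^0)$ for all $r$.

It remains to prove \eqref{eq:evi}. Proposition~\ref{pro:evi} then shows that $X$ is a gradient flow and does not depend on the subsequence, so the whole family converges.

\emph{Step 2: the limit in one coordinate.} Fix $Y\in K^d$ with $J(Y)<\infty$, and times $0<s<t$. Let $\alpha=e^{-\lambda s/2}$ and $0<\eps<1-\alpha$. With $e_i$ the $i$-th unit vector of $\R^d$, define
\[
\Delta_i^\eps(X)=\frac1\eps\,\ex\big[V(X+\eps(Y_i-X_i)e_i)-V(X)\big].
\]
Take $W=(1-\eps)X_i^k+\eps Y_i$ in \eqref{eq:vi}, use the convexity of $S$, and integrate in time:
\begin{equation}
\label{eq:discrete}
\int_s^t\big(\langle\dot X_{h,i},\bar X_i-Y_i\rangle+S(\bar X_i)-S(Y_i)\big)\,dr\le\int_s^t\Delta_i^\eps(\bar X)\,dr .
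\end{equation}
For small $h$, we have $(1+\lambda h)^{-(k-1)}\le\alpha$ whenever $kh\ge s$. By Lemma~\ref{lem:order}, both vectors that appear in $\Delta_i^\eps(\bar X)$ then lie in a fixed set $\calk(\alpha X^0+\eps Y+\Gamma,R')$. Now $\alpha+\eps<1$, and $\Psi$ is finite at $(\alpha X^0+\eps Y)/(\alpha+\eps)$ by convexity. So $\Psi$ is continuous and bounded on this set, by Lemma~\ref{lem:compact}, and the right side of \eqref{eq:discrete} converges.

On the left, the first term pairs a weakly convergent sequence with a strongly convergent one. Fatou's lemma applies to the second, because $S$ is lower semicontinuous and hence bounded below on compact sets. We obtain
\begin{equation}
\label{eq:limit}
\int_s^t\big(\langle\dot X_i,X_i-Y_i\rangle+S(X_i)-S(Y_i)\big)\,dr\le\int_s^t\Delta_i^\eps(X)\,dr<\infty .
\end{equation}

\emph{Step 3: adding the coordinates.} Sum \eqref{eq:limit} over $i$ and let $\eps\downarrow0$. The convex function $V$ is differentiable Lebesgue-a.e., and $X(r)$ has a density. So the sum of the $d$ difference quotients decreases, almost surely, to
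\[
\nabla V(X)\cdot(Y-X)\le V(Y)-V(X)-\frac\lambda2|Y-X|^2 .
\]
By monotone convergence,
\[
\int_s^t\Big(\langle\dot X,X-Y\rangle+\frac\lambda2\|X-Y\|^2+J(X)-J(Y)\Big)\,dr\le0 .
\]
Since $s$ and $t$ are arbitrary, \eqref{eq:evi} holds for all $Y$ at every common Lebesgue point of $\dot X$ and $J(X)$.
\end{proof}

\begin{remark}
Separable terms may grow at any rate. The theorem remains true if $\sum_ig_i(\theta_i)$ is added to $V$, for arbitrary convex $g_i:\R\to\R$. In Steps 2 and 3, one replaces $S(X_i)$ by the convex, lower semicontinuous functional $S(X_i)+\ex g_i(X_i)$.
\end{remark}

\section{MFVI: Necessity of a Growth Condition}
\label{sec:counter}

This section shows that $\lambda$-convexity alone is not enough. In our example, the tail of the first marginal makes the potential of the second marginal infinite on $(0,\infty)$. This wall is present after any finite number of Euler steps, but it disappears in continuous time.

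Let $d=2$ and $\theta=(x,y)$. Put $f(x)=x\log(e+x_+)$ and $F(x)=\int_0^xf$, so that $1\le f'(x)\le2\log(e+x_+)$. Starting from $p_1=10$, define
\[
a_n=\exp\big(F(p_n)-p_n^{5/4}\big),\qquad p_{n+1}=\exp(a_1+\dots+a_n),
\]
and let
\[
G(s)=\sum_{n\ge1}a_n(s-p_n)_+,\qquad V(x,y)=F(x)+\frac{y^2}2+G(x+y).
\]
We have $p_{n+1}\ge e^{p_n}$, and $F(s)-s^{5/4}$ increases for $s\ge10$. Hence
\begin{equation}
\label{eq:G}
0\le G'\le\log p_n\ \text{ on }(-\infty,p_n),\qquad G(s)\le s^2e^{F(s)-s^{5/4}}\ \text{ for }s\ge10 .
\end{equation}
Thus $V$ is finite and $1$-convex, and $\log V=O(|\theta|^2\log|\theta|)$ as $|\theta|\to\infty$.

Let $\nu_2^0$ be uniform on $[-1,0]$, and let $\nu_1^0$ have the bounded, positive density
\[
\rho^0(x)=c\sum_{n\ge1}\exp\big(-p_n-F(x-p_n^{1/3})\big)\,\mathbf 1_{\{x\le p_n\}},
\]
where $c$ is the normalizing constant. Since $V=O(p_n^3)$ on $[0,p_n]\times[-1,0]$ and $\rho^0$ has a Gaussian left tail, $\nu^0\in\calq$ and $J(\nu^0)<\infty$. For $0\le x\le p_n$,
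\[
F(x)-F(x-p_n^{1/3})-x^2\le p_n^{1/3}x\log(e+p_n)-x^2\le p_n^{2/3}\log^2(e+p_n)=o(p_n),
\]
and therefore
\begin{equation}
\label{eq:moment}
\int_0^\infty e^{F(x)-x^2}\rho^0(x)\,dx<\infty .
\end{equation}
The next two lemmas are proved in Secs.~\ref{sec:wall_proof} and~\ref{sec:nowall_proof}.

\begin{lemma}
\label{lem:wall}
For all $h>0$ and $k\ge0$, the iterate $\nu_2^k$ is supported in $(-\infty,0]$.
\end{lemma}

\begin{lemma}
\label{lem:nowall}
No gradient flow with $\nu(0+)=\nu^0$ has $\nu_2(t)$ supported in $(-\infty,0]$ for all $t>0$.
\end{lemma}

\begin{theorem}
\label{thm:counter}
For the above $V$ and $\nu^0$, there is no sequence $h\downarrow0$ along which $\nu_h(t)$ converges weakly, for every $t>0$, to a gradient flow.
\end{theorem}

\begin{proof}
By \eqref{eq:energy} and the weak lower semicontinuity of $W_2$, any limit satisfies $W_2(\nu_i(t),\nu_i^0)^2\le C_0t$. By Lemma~\ref{lem:wall}, its second marginal is supported in $(-\infty,0]$. By Lemma~\ref{lem:nowall}, it is not a gradient flow.
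\end{proof}

We do not decide what happens for growth between that of Assumption~\ref{asm:growth} and that of this example.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:order}}
\label{sec:order_proof}

\begin{proof}
We use induction on $k$; the case $k=0$ is clear. Fix $i$, and write $X=X_i^k$ and $A=X_i^{k-1}$. We compare $X$ with a slightly compressed copy of itself.

For $0<a<b<1$, let $\eta\in K$ have mean zero and $d\eta=\mathbf 1_{(a,b]}\,dX$. For $0<\eps<1$, put $W=X-\eps\eta\in K$. The law of $W$ arises from that of $X$ by shrinking an interval of mass $b-a$ by the factor $1-\eps$ and translating the rest. Hence $S(W)=S(X)-(b-a)\log(1-\eps)$. Also $\ex W=\ex X$ and $L_W\le L_X$. By \eqref{eq:cx}, replacing $X$ by $W$ in $X^{k,i}$ does not increase the expectation of the convex function $V-\frac\lambda2|\cdot|^2$. So \eqref{eq:vi} gives
\[
\frac\eps h\langle X-A,\eta\rangle\le\frac\lambda2\big(\|X-\eps\eta\|^2-\|X\|^2\big)-(b-a)\log(1-\eps).
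\]
Dividing by $\eps$ and letting $\eps\downarrow0$, we find $\langle(1+\lambda h)X-A,\eta\rangle\le h(b-a)$. By Fubini's theorem, $\langle Y,\eta\rangle=\int L_Y\,d\eta$ for all $Y\in L^2(0,1)$. Since $a$ and $b$ are arbitrary,
\begin{equation}
\label{eq:onestep}
\big((1+\lambda h)L_X-L_A\big)\,dX\le h\,du\qquad\text{as measures on }(0,1).
\end{equation}
If $\gamma$ is the density of $N(0,1/\lambda)$, then $\lambda L_{\Gamma_i}=\gamma(\Gamma_i)=1/\Gamma_i'$. In other words, $\lambda L_{\Gamma_i}\,d\Gamma_i=du$.

Now let $D=L_X-(1+\lambda h)^{-k}L_{X_i^0}-L_{\Gamma_i}$. On the open set $\{D>0\}$, the induction hypothesis gives $(1+\lambda h)L_X-L_A\ge\lambda hL_{\Gamma_i}$, so \eqref{eq:onestep} gives $dX\le d\Gamma_i$. On this set, therefore,
\[
D''=-dX+(1+\lambda h)^{-k}dX_i^0+d\Gamma_i\ge0 .
\]
Thus $D$ is convex on each component of $\{D>0\}$ and vanishes at its endpoints. It follows that $\{D>0\}$ is empty.
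\end{proof}

\subsection{Proof of Lemma \ref{lem:wall}}
\label{sec:wall_proof}

In the two remaining proofs, $\Psi_i(\theta_i)=\int V\,d\nu_{-i}$ is the convex potential felt by the $i$-th marginal. If $\Psi_i$ and $J_i(\nu_i;\nu_{-i})$ are finite and $\xi\in C_c^\infty(\R)$, a change of variables gives
\begin{equation}
\label{eq:variation}
\frac d{d\eps}\Big|_{\eps=0}J_i\big((\id+\eps\xi)_\sharp\nu_i;\nu_{-i}\big)=\int(\Psi_i'\xi-\xi')\,d\nu_i .
\end{equation}
Suppose that $\nu_2$ has a density supported in $(-\infty,0]$. Then $\Psi_1$ is finite and $C^1$, and \eqref{eq:G} gives
\begin{equation}
\label{eq:force}
\Psi_1'\ge f\ \text{ on }\R,\qquad\Psi_1'\le f+\log p_n\ \text{ on }(-\infty,p_n].
\end{equation}

\begin{proof}
Fix $h$. For a given $n$, write
\[
p=p_n,\qquad s_k=p^{1/3}(1+4h\log p)^{-k},\qquad b=p-s_0 .
\]
For fixed $k$, we have $s_k=p^{1/3-o(1)}$ as $n\to\infty$. In particular, $s_k\ge1$ for large $n$. Define $Q$ by
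\[
1-u=ce^{-p}\int_{Q(u)}^be^{-F(x)}\,dx .
\]
It increases from $-\infty$ to $b$ on an interval $I=(1-m,1)$, where $m<1$ is the mass of the $n$-th term of $\rho^0$. It satisfies $Q''=f(Q)(Q')^2$.

We prove by induction on $k$ that $\nu_2^k$ is supported in $(-\infty,0]$, that $\nu_1^k$ has a positive density, and that
\begin{equation}
\label{eq:barrier}
X_1^k\ge Q+s_k\quad\text{on }I,\quad\text{for all sufficiently large }n .
\end{equation}
For $k=0$, \eqref{eq:barrier} holds because $\rho^0$ dominates its $n$-th term. Let $k\ge1$. Write $X=X_1^k$, let $\rho$ be the density of $\nu_1^k$, and put $T=X_1^{k-1}\circ X^{-1}$.

\emph{Step 1: the optimality condition.} By \eqref{eq:variation} and minimality,
\begin{equation}
\label{eq:EL}
\rho'=\Big(\frac{T-\id}h-\Psi_1'\Big)\rho
\end{equation}
in distributions on $\R$. The right side is locally integrable, so $\rho$ is continuous. On the interval $\{0<X^{-1}<1\}$, the map $T$ is continuous and nondecreasing, so there $\rho$ is positive and $C^1$. Near a finite right endpoint of this interval, $(\log\rho)'$ would be bounded below, and $\rho$ could not tend to zero. The left endpoint is handled symmetrically. Hence $\rho$ is positive and $C^1$ on $\R$, and $X''=-(\log\rho)'(X)(X')^2$.

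\emph{Step 2: the lower bound \eqref{eq:barrier}.} The function $X-Q$ tends to $+\infty$ at both ends of $I$, so it attains its minimum $s$ at some $u$. Put $x=X(u)$. From $X'(u)=Q'(u)$ and $X''(u)\ge Q''(u)$ we get $(\log\rho)'(x)\le-f(x-s)$. Suppose that $s<s_k$. Then $x<p$, and the induction hypothesis gives
\[
T(x)-x\ge s_{k-1}-s>s_{k-1}-s_k=4hs_k\log p .
\]
By \eqref{eq:EL}, \eqref{eq:force} and the bound $f'\le3\log p$ on $(-\infty,p]$,
\[
4s_k\log p<\log p+f(x)-f(x-s_k)\le(1+3s_k)\log p .
\]
This contradicts $s_k\ge1$.

\emph{Step 3: the wall.} Let $Q(u_*)=b-1$ and $x_*=X(u_*)$. Then
\[
\nu_1^k([x_*,\infty))=1-u_*\ge ce^{-p-F(b)}.
\]
By \eqref{eq:barrier} for $k$ and for $k-1$, we have $x_*\ge b-1+s_k\ge b$, and $T\ge b$ on $[x_*,\infty)$. For large $n$, we also have $s_0^2/h+s_0\log p\le p$. Integrating \eqref{eq:EL} therefore gives
\[
\rho(z)\ge\kappa\rho(x)\quad\text{whenever }x_*\le x\le z\le p,\qquad\kappa:=e^{F(b-1+s_k)-F(p)-p}\le1 .
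\]
Fix $\delta\in(0,1)$. The interval $[x_*,p-\delta]$ is empty or has length at most $s_0$. So its mass is at most $s_0/(\delta\kappa)$ times that of $[p-\delta,p]$. Consequently,
\[
a_n\,\nu_1^k([p-\delta,\infty))\ge\frac{a_n\delta\kappa}{2s_0}(1-u_*)\ge\frac{c\delta}{2s_0}\exp\big(F(b-1+s_k)-F(b)-2p-p^{5/4}\big).
\]
This tends to infinity with $n$, because $F(b-1+s_k)-F(b)\ge(s_k-1)b=p^{4/3-o(1)}$. Since $G(x+2\delta)\ge\delta a_n$ for $x\ge p-\delta$, we conclude that $\int G(x+2\delta)\,d\nu_1^k=\infty$. As $\delta$ is arbitrary, the potential $\Psi_2$ generated by $\nu_1^k$ is infinite on $(0,\infty)$. But $J(\nu^k)<\infty$ by \eqref{eq:energy}, so $\nu_2^k((0,\infty))=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:nowall}}
\label{sec:nowall_proof}

\begin{proof}
Suppose that $\nu$ is such a flow. Apply \eqref{eq:subdiff} with the increasing maps $T_\mu=\id\pm\eps\varphi'$, and use \eqref{eq:variation} and the continuity equation. For $i=1$ this gives
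\begin{equation}
\label{eq:FP}
\frac d{dt}\int\varphi\,d\nu_i=\int(\partial_t\varphi+\varphi''-\Psi_i'\varphi')\,d\nu_i
\end{equation}
for every smooth $\varphi$ on $[0,6]\times\R$ whose space derivative $\varphi'$ has compact support.

\emph{Step 1: the wall disappears.} For $t\in[0,6]$ and $x>0$, put $\beta=2-t/6$ and $g(t,x)=F(x)-x^\beta$. There is $x_0$, independent of $t$, such that for $x\ge x_0$ we have $g'\ge\frac12x\log x$ and
\begin{align*}
e^{-g}(\partial_t+\partial_x^2-f\partial_x)e^g&=\tfrac16x^\beta\log x+g''-\beta x^{\beta-1}g'\\
&\le2\log(e+x)-\tfrac13x^\beta\log x\le0 .
\end{align*}
Let $\varphi=\chi e^g$, where $\chi(x)$ is smooth and nondecreasing, equals $0$ for $x\le x_0$, and equals $1$ for $x\ge x_0+1$. Then $\varphi'\ge0$, so \eqref{eq:force} gives $\partial_t\varphi+\varphi''-\Psi_1'\varphi'\le C$ for some constant $C>0$.

The same bound holds for $\zeta(\varphi)$ if $\zeta$ is smooth and concave, equals the identity on $[0,M]$, and is constant on $[2M,\infty)$. Apply \eqref{eq:FP} to $\zeta(\varphi)$ and let $M\to\infty$. By Fatou's lemma and \eqref{eq:moment},
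\[
\int\varphi(t,\cdot)\,d\nu_1(t)\le\int\varphi(0,\cdot)\,d\nu_1^0+6C<\infty .
\]
For $t\in[5,6]$ we have $\beta\le7/6<5/4$. Since $F(x+1)-F(x)=O(x\log x)$, \eqref{eq:G} shows that $G(x+1)\le\varphi(t,x)$ for large $x$, uniformly in these $t$. Hence there is $C_1$ such that $\int G(x+1)\,d\nu_1(t)\le C_1$ for all $t\in[5,6]$.

\emph{Step 2: the second marginal cannot stay confined.} For $t\in[5,6]$, the function $y\mapsto\int G(x+y)\,d\nu_1(t)$ is convex and nondecreasing, with values in $[0,C_1]$ on $(-\infty,1]$. Thus $y\le\Psi_2'(y)\le y+2C_1$ on $(-\infty,\frac12]$.

Let $r>0$. Since $\nu_2(t)$ is supported in $(-\infty,0]$, this bound makes \eqref{eq:variation} valid for $i=2$ and $\xi(y)=re^{ry}$. So \eqref{eq:FP} holds on $[5,6]$ for $i=2$ and $\varphi(y)=e^{ry}$. The function $N(t)=\int e^{ry}\,d\nu_2(t)$ therefore satisfies $N'\ge(r^2-2C_1r)N$. By Jensen's inequality,
\[
1\ge N(6)\ge e^{r^2-2C_1r}N(5)\ge\exp\Big(r^2-2C_1r+r\int y\,d\nu_2(5)\Big).
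\]
This is false for large $r$.
\end{proof}

\end{document}
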